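\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\err}{\mathsf{d}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{When Flow Matching Can Learn\\ Stable Generative Models for Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

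\begin{abstract}
A flow model for graph signals is suited to large networks when its receptive fields and its Lipschitz constant do not grow with the number of nodes $N$. We ask whether flow matching can learn such a model when one exists, for instance when the data come from a graph neural network (GNN) flow with size-independent weights. For graphs of bounded degree, the topology decides the answer. Lipschitz-regularized flow matching with bounded receptive fields can learn all such data, to any per-node Wasserstein accuracy, if and only if the graph family is hyperfinite. On expanders, even global receptive fields do not give a stable model. Every large expander carries data, generated by one fixed stable GNN flow, for which accurate flow matching requires a flow map with Lipschitz constant $\Omega(\sqrt N)$. If the model is also fitted accurately on nearby graphs, then a relative graph perturbation of size $O(\sqrt{\log N/N})$ changes its samples by a constant amount per node. These results concern the population loss and use no complexity assumptions. The obstruction comes from the training objective: likelihood training on neighborhoods of radius $O(\log(1/\varepsilon))$ learns the same data to accuracy $\varepsilon$ on every graph of bounded degree.
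\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{low} models generate a signal on the nodes of a graph by moving Gaussian noise along a learned vector field. The field is usually a graph neural network (GNN), and it is usually trained by flow matching \cite{lipman}. Two properties are needed to use these models on large, imperfectly known networks. The samples should be \emph{stable} under small errors in the graph. The model should also be \emph{local}, so that it can be trained on small subgraphs and then run on the whole network.\vspace{2pt}

\noindent\textbf{Stability and sample quality.} Schmidt and Mateos \cite{sm} bound the effect of relative graph perturbations on a GNN flow. Their bound is exponential in the Lipschitz constant of the field. They therefore penalize this constant during flow matching, and their experiments show improved robustness with no loss of quality. They name transfer from small to large graphs as the next problem. Their bounds compare a model with a perturbed copy of itself, so they do not say whether the regularized model is close to the data.

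This leaves a basic question open. \emph{If the data are produced by a stable, local flow, can flow matching learn them with a stable, local flow?} The question is not one of expressive power, since a perfect model exists by assumption. Flow matching, however, does not look for that model. It regresses onto one particular field, which is determined by the way noise is added to the data.\vspace{2pt}

\noindent\textbf{Innovations in context.} Stability and transferability are well studied for a given GNN \cite{gama,ruiz}, and more recently for given graph dynamics \cite{sm,sm2,yan}. Guarantees for the flow that training aims at are known under assumptions on the data, such as regularity of the exact flow map \cite{chewi} or decay of conditional mutual information along the whole noising path \cite{hu}. On the negative side, Ghio \emph{et al.} \cite{ghio} use methods of statistical physics to predict failure at first-order phase transitions. El Alaoui, Montanari and Sellke \cite{ams} rule out stable samplers for spin glasses whose law is itself chaotic in the parameters. The closest work is by Montanari and Vu \cite{mv}. Assuming an information--computation gap, they prove that nearly optimal polynomial-time Lipschitz drifts sample incorrectly from laws that are easy to sample. Our lower bounds need no such assumption and place no limit on running time. They apply to data generated by a stable flow, and they identify the graphs on which failure occurs.

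Our main result is that flow matching with size-independent receptive fields and Lipschitz constants succeeds exactly on \emph{hyperfinite} families, which are those that split into bounded pieces after a small fraction of the edges is removed (Corollary \ref{cor:main}). We also show that: (i) on every expander, accurate flow matching can force instability in both the seed and the graph, whatever the receptive fields (Theorem \ref{thm:chaos}); and (ii) a local likelihood objective succeeds on all graphs of bounded degree (Theorem \ref{thm:mle}).

The proofs use several known ideas. Sparse parity equations are a standard source of clustered solution sets \cite{mrz}. Lemma \ref{lem:freeze} uses Dobrushin's induction for polymer models \cite{dobrushin}, and the remark, also made in \cite{mv}, that projecting a drift onto a suitable convex set lowers its loss. Lemma \ref{lem:sens} is an overlap gap argument \cite{gamarnik}, with a Markov chain positivity step like that of Huang and Sellke \cite{hs}.\vspace{2pt}

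\noindent\textbf{Paper outline.} Section \ref{sec:prelim} defines the models and the training problem. Section \ref{sec:dich} characterizes the graphs on which local flow matching works, and Section \ref{sec:exp} treats expanders. Section \ref{sec:parity} builds the data used in both lower bounds. Section \ref{sec:train} turns to likelihood training, and Section \ref{sec:concl} discusses limitations. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\gamma$ for the standard Gaussian law, or its density, in any dimension. For a binary vector, $|\cdot|$ is the Hamming weight. The error between two laws on $\R^N$ is the per-node Wasserstein distance
\[
\err(q,p):=W_2(q,p)/\sqrt N .
\]

\subsection{Graphs and Local Flow Models}

Throughout, $\G$ is a simple undirected graph with $N$ nodes and degrees at most $D$, where $D\ge2$. Its graph shift operator (GSO) is the adjacency matrix $\bS$. Each node $i$ carries a known attribute $a_i$ from a finite alphabet, such as a sensor type. As in \cite{gama,sm}, a relative perturbation of size $\|\bE\|_2$ is
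\begin{equation}\label{eq:pert}
\tilde\bS=\bS+\tfrac12(\bE\bS+\bS\bE),\qquad \bE=\bE^\top .
\end{equation}
Node labels are held fixed, as in the experiments of \cite{sm}.

\begin{definition}[Hyperfinite graphs \cite{elek}]
A graph is $(\eta,K)$-hyperfinite if its nodes can be partitioned into blocks of at most $K$ nodes, with at most $\eta N$ edges between different blocks. A family is hyperfinite if for every $\eta>0$ there is a $K$ such that all its members are $(\eta,K)$-hyperfinite.
\end{definition}

Grids and planar graphs of bounded degree are hyperfinite \cite{lt}. Regular graphs of degree at least three and growing girth are not. Neither are large \emph{$\eta$-expanders}, in which every set $U$ of at most $N/2$ nodes has at least $\eta|U|$ outgoing edges.

A \emph{field} is a measurable map $(t,\x)\mapsto w_t(\x)$ from $[0,1]\times\R^N$ to $\R^N$ with $\sup_t\Lip(w_t)<\infty$ and $\int_0^1\|w_t(\mathbf 0)\|^2dt<\infty$. Its flow map $\Phi^w$ sends a seed $\x_0$ to the solution at time $1$ of $\dot\x_t=w_t(\x_t)$. The generated law $q_w$ is the law of $\Phi^w(\x_0)$ for $\x_0\sim\gamma$.

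\begin{definition}[Realizable data]
Let $r\ge1$. A field is $(r,B)$-local if each output $w_{t,i}$ depends only on the entries within $r$ hops of $i$, is $B$-Lipschitz in the maximum norm, and satisfies $|w_{t,i}(\mathbf 0)|\le B$. The law that it generates is called $(r,B)$-realizable.
\end{definition}

An $r$-hop neighborhood has at most $D^{r+1}$ nodes, so a local field has Lipschitz constant at most $M_0:=BD^{(r+1)/2}$. A GNN with fixed weights, Lipschitz activations and a bounded time embedding is local, with the same $(r,B)$ on all graphs.

For the lower bounds we only need \emph{single-filter GNNs},
\begin{equation}\label{eq:gnn}
w_{t,j}(\x;\bS)=V_t\Big(x_j,a_j,\Big[\textstyle\sum_{l=0}^{r}\bS^l\mathbf U\boldsymbol\Theta_l\Big]_j\Big).
\end{equation}
Here row $i$ of $\mathbf U$ is a feature vector $U(x_i,a_i)$. The nodewise maps $U$ and $V_t$ are smooth and bounded, with bounded first and second derivatives. These networks are permutation equivariant. Since $\|\mathbf U\|_F\le C\sqrt N$, Gr\"onwall's inequality gives
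\begin{equation}\label{eq:stable}
\|\Phi^w(\x;\tilde\bS)-\Phi^w(\x;\bS)\|\le C\|\bE\|_2\sqrt N
\end{equation}
for every seed and any two GSOs of norm at most $2D$ related by \eqref{eq:pert}. The constant $C$ does not depend on the graph.

\subsection{Regularized Flow Matching}

Let $\z\sim p$ and $\boldsymbol\xi\sim\gamma$ be independent. We use the path $t\z+(1-t)\boldsymbol\xi$ of \cite{lipman,sm}, and divide it by $s_t=\sqrt{t^2+(1-t)^2}$:
\[
\y_t=\alpha_t\z+\beta_t\boldsymbol\xi,\qquad \alpha_t=\frac t{s_t},\qquad\beta_t=\frac{1-t}{s_t},\qquad
\dot\y_t=\frac{\beta_t\z-\alpha_t\boldsymbol\xi}{s_t^2}=\frac{\z-\alpha_t\y_t}{\beta_ts_t^2}.
\]
Note that $\alpha_t^2+\beta_t^2=1$ and $1/2\le s_t^2\le1$. The conditional flow matching loss becomes
\begin{equation}\label{eq:loss}
\mathcal L(w)=\int_0^1s_t^2\,\E\|w_t(\y_t)-\dot\y_t\|^2\,dt .
\end{equation}
The field in the original coordinates is $u_t(\x)=(\dot s_t/s_t)\x+s_tw_t(\x/s_t)$. It has the same flow map at time $1$, and $|\Lip(u_t)-\Lip(w_t)|\le1$. We regularize $w$.

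Fix \emph{receptive fields} $R=(R_i)$, where $R_i$ is a set of nodes containing $i$, and a bounded measurable \emph{Lipschitz budget} $M=(M_t)$. Let $\mathcal F(R,M)$ contain all fields such that $w_{t,i}$ depends only on $\x_{R_i}$ and $\Lip(w_t)\le M_t$. This class is closed and convex in the Hilbert norm associated with \eqref{eq:loss}. Hence $\mathcal L$ has a minimizer on it, unique up to a null set of times. We call it the \emph{regularized flow matching (RFM) model}. It describes training with unlimited data and width. The lower bounds use a much weaker property than optimality.

\begin{definition}[Flow-matched field]\label{def:fit}
A field $w$ is flow-matched to $p$ with receptive fields $R$ if $w_{t,i}$ depends only on $\x_{R_i}$, and clipping does not lower its loss. That is, for every attribute value and every measurable level $\kappa_t\ge0$, truncating the outputs of the nodes with that attribute to $[-\kappa_t,\kappa_t]$ does not decrease $\mathcal L$.
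\end{definition}

Clipping does not increase Lipschitz constants. So every RFM model is flow-matched, and so is every minimizer, over the fields with given receptive fields, of $\mathcal L$ plus a multiple of $\sup_t\Lip(w_t)$. The definition also covers the unregularized optimum. Finally, it covers any network whose output saturation levels have been optimized for each time and attribute, however its other weights were obtained.

\subsection{Objective and Scope}

Given a graph family and an accuracy $\varepsilon$, we ask whether RFM attains error $\varepsilon$ on all $(r,B)$-realizable data, with $\max_i|R_i|$ and $\sup_tM_t$ independent of $N$. The first bound allows training on small subgraphs. The second keeps the growth factor in the stability bound of \cite{sm} independent of $N$. We work with population losses and exact integration.

\section{Size-Independent Flow Matching}\label{sec:dich}

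\subsection{Hyperfinite Graphs}

Suppose that $R_i$ is the block containing $i$ in a partition of the nodes. Then RFM splits into separate problems, each of which sees the data on one block only.

\begin{theorem}[Success on hyperfinite graphs]\label{thm:pos}
For all $D,r,B$ there is a constant $C$ with the following property. For all $K$ and $\varepsilon>0$ there is a bounded budget $M$ such that, on every $(\eta,K)$-hyperfinite graph and for every $(r,B)$-realizable $p$, the RFM model $w$ whose receptive fields are the blocks satisfies
\[
\err(q_w,p)\le C\sqrt\eta+\varepsilon .
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:pos}.

\subsection{All Other Graphs}

One might expect overlapping receptive fields, such as those of a deep GNN, to remove the need for a good partition. They do not.

\begin{theorem}[Failure on all other graphs]\label{thm:neg}
For all $D$ and $\eta>0$ there are a single-filter GNN and a constant $c>0$ with the following property. Let $K\ge1/c$, and let $\G$ be any graph that is not $(\eta,K)$-hyperfinite. For suitable attributes, the law $p$ that this GNN generates on $\G$ satisfies
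\[
\err(q_w,p)\ge c
\]
for every $w$ that is flow-matched to $p$ with receptive fields of at most $cK$ nodes.
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:neg}.

The network and the error $c$ are fixed before $K$ and $\G$ are chosen, and the Lipschitz constant of $w$ is unrestricted. The error is also visible in local statistics. The data satisfy almost all of a list of bounded-range constraints, and the generated signals typically violate at least $4\%$ of them.

\begin{corollary}[Characterization]\label{cor:main}
For a family of graphs of bounded degree, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The family is hyperfinite.
\item For all $r,B$ and $\varepsilon>0$ there are a number $K$ and a bounded budget $M$ such that every graph in the family has receptive fields of at most $K$ nodes with which RFM learns every $(r,B)$-realizable law to error $\varepsilon$.
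\end{enumerate}
\end{corollary}

Indeed, Theorem \ref{thm:pos} shows that (i) implies (ii). If (i) fails, there is an $\eta$ such that for every $K$ some member is not $(\eta,K)$-hyperfinite. Theorem \ref{thm:neg} then refutes (ii) for $\varepsilon<c$.

The failure persists when the per-node loss is minimized only approximately.

\begin{proposition}[Approximate training]\label{prop:approx}
In the setting of Theorem \ref{thm:neg}, suppose that $|R_i|\le K'\le cK$ and $M_t\le\bar M$. There is an $\varepsilon_1>0$, depending only on $D,\eta,K',\bar M$, such that every $w\in\mathcal F(R,M)$ whose loss is within $\varepsilon_1N$ of the minimum over this class satisfies $\err(q_w,p)\ge c/2$.
\end{proposition}
\noindent\textit{Proof.} See Appendix \ref{app:neg}.

\section{Instability on Expanders}\label{sec:exp}

An $\eta$-expander is not $(\eta/3,N/2)$-hyperfinite. By Theorem \ref{thm:neg}, flow matching then needs a receptive field that covers a constant fraction of the graph. With global receptive fields and no regularization it does reproduce the data. The next result shows that it then loses stability.

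\begin{theorem}[Accuracy forces instability]\label{thm:chaos}
For all $D$, $\eta>0$ and $\varepsilon_0\in(0,1)$ there are a single-filter GNN and constants $c,C>0$ such that every $\eta$-expander with $N\ge C$ has attributes for which the following holds. Write $p_{\tilde\bS}$ for the law that this GNN generates with GSO $\tilde\bS$. Receptive fields are arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $w$ is flow-matched to $p_\bS$ and $\err(q_w,p_\bS)\le c$, then there are seeds with
\[
\|\x-\x'\|\le C,\qquad\|\Phi^w(\x)-\Phi^w(\x')\|\ge c\sqrt N .
\]
\item Let $w(\cdot\,;\tilde\bS)$ be jointly measurable in its arguments. Suppose that it is flow-matched to $p_{\tilde\bS}$ and has error at most $c$, for every $\tilde\bS$ in \eqref{eq:pert} with $\bE$ diagonal and $\|\bE\|_2\le\varepsilon_0$. Then two of these GSOs, $\bS_1$ and $\bS_2$, differ by a relative perturbation of size at most $C\sqrt{\log N/N}$ and satisfy
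\[
\Pr_{\x\sim\gamma}\big[\|\Phi^w(\x;\bS_1)-\Phi^w(\x;\bS_2)\|\ge c\sqrt N\big]\ge0.9 .
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix \ref{app:chaos}.

For the same pair of GSOs, the samples of the network that produced the data differ by only $O(\sqrt{\log N})$, by \eqref{eq:stable}. Since $\Lip(\Phi^w)\le\exp\int_0^1\Lip(w_t)\,dt$, part (i) also limits what regularization can achieve.

\begin{corollary}[Cost of Lipschitz regularization]\label{cor:reg}
For the data $p_\bS$ of Theorem \ref{thm:chaos}, every RFM model with $\int_0^1M_t\,dt<\frac12\log N-\log(C/c)$ has error greater than $c$.
\end{corollary}

Thus the growth factor $(e^M-1)/M$ of \cite[Cor.~1]{sm} is $\Omega(\sqrt N/\log N)$ for every accurate flow-matched field. It is $O(1)$ for the network that produced the data.

\section{The Parity Flow}\label{sec:parity}

The hard data have two kinds of nodes. A \emph{variable} stores a bit in a low-order digit of its value. A \emph{check} stores, in its sign, the parity of several nearby variables. A GNN generates such signals by leaving the variables alone and moving the checks. Noise hides low-order digits long before it hides signs, so flow matching works in the opposite order. It keeps the random signs of the seed at the checks, and must then solve the parity equations for the variables.

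\subsection{Parity Systems}

Fix $k=10^4$. A \emph{parity system of range $r$} consists of a set of $n$ variable nodes, a disjoint set $\J$ of $m$ check nodes, and an $m\times n$ matrix $\bA$. The entries of $\bA$ are nonnegative integers, each row sums to $k$, and $A_{ji}=0$ unless $i$ is within $r$ hops of $j$. Each variable therefore occurs in at most $\Delta:=D^{r+1}$ checks. Arithmetic with binary vectors is modulo $2$. For $T\subseteq\J$ let $\odd(T)=|\bA^\top\mathbf 1_T|$, the number of variables that occur an odd number of times in $T$.

\begin{lemma}[Existence of parity systems]\label{lem:sys}
For all $D$ and $\eta>0$ there are $r$ and $c_0>0$ such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $\G$ is not $(\eta,K)$-hyperfinite and $K\ge1/c_0$, then it carries a system of range $r$ with $n\ge c_0N$, $m\ge1.9n$, and $\odd(T)\ge c_0|T|$ whenever $|T|\le c_0K$.
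\item If $\G$ is an $\eta$-expander and $N\ge1/c_0$, then it carries a system of range $r$ with $n\ge c_0N$, $m\ge n/6$, and $\odd(T)\ge c_0|T|$ for all $T$. No edge of $\G$ joins two checks, and for $\bv\in\mathbb F_2^n$,
\begin{equation}\label{eq:gap}
n/k\le|\bv|\le2n/k\quad\Longrightarrow\quad|\bA\bv|\ge m/5 .
\end{equation}
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:sys}.

\subsection{The Generating Network}

Fix $\tau=10^{-7}$ and a large frequency $\omega$. Choose three smooth functions:
\begin{itemize}
\item an odd $\varphi:\R\to[-1,1]$ that equals $\operatorname{sign}(x)$ for $|x|\ge\tau$;
\item $\chi:\R\to[-1,1]$ with $\chi(x+1)=-\chi(x)$ and $\chi=1$ on $[-\frac12+\tau,\frac12-\tau]$;
\item a periodic $h:\R\to[0,1]$ that equals $\lfloor\omega x\rfloor\bmod2$ when $\omega x$ is at distance at least $1/\omega$ from $\mathbb Z$.
\end{itemize}
When the network is run with GSO $\tilde\bS$, check $j$ computes
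\begin{equation}\label{eq:f}
f_j(\x)=\sum_iA_{ji}\frac{[(\mathbf I+\tilde\bS)^r]_{ji}}{[(\mathbf I+\bS)^r]_{ji}}\,h(x_i)+\omega\Big(\frac{[\tilde\bS\mathbf 1]_j}{[\bS\mathbf 1]_j}-1\Big).
\end{equation}
With $\chi_j=\chi(f_j(\x))$, its velocity is
\begin{equation}\label{eq:vel}
\frac{(1-\tau)\chi_j\Psi(x_j)}{1+t(1-\tau)\chi_j\varphi(x_j)},\qquad\text{where }\Psi(x)=\frac1{\gamma(x)}\int_x^\infty\varphi(u)\gamma(u)\,du .
\end{equation}
All other nodes have velocity zero. The function $\Psi$ is even and equals the Mills ratio for $x\ge\tau$, so it is bounded and has bounded derivatives.

This field has the form \eqref{eq:gnn}. Color the nodes with $D^{2r+1}$ colors so that any two nodes within $2r$ hops get different colors. Node $i$ places $h(x_i)$ in the feature channel of its color, and $1$ in an extra channel. The filter applies $(\mathbf I+\tilde\bS)^r$ to the color channels and $\tilde\bS$ to the extra one. The attribute of a node records its color and its role. For a check $j$, it also records the degree and the numbers $A_{ji}/[(\mathbf I+\bS)^r]_{ji}$, indexed by the color of $i$. The alphabet is finite, and the network depends only on $D$, $r$ and $\omega$.

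The variables do not move, so $\chi_j$ is constant along the flow. The velocity \eqref{eq:vel} solves the continuity equation for the densities $(1+t(1-\tau)\chi_j\varphi)\gamma$. Hence the generated density is
\begin{equation}\label{eq:p}
p=F\gamma,\qquad F(\z)=\prod_{j\in\J}\big(1+(1-\tau)\varphi(z_j)\chi(f_j(\z))\big).
\end{equation}

In case (b) and for $\zeta\in[0,1]^{\J}$, let $\bS^\zeta$ be given by \eqref{eq:pert} with $E_{jj}=2\zeta_j/\omega$ at the checks and all other entries of $\bE$ zero. This multiplies the weights of the edges at check $j$ by $1+\zeta_j/\omega$. For $\tilde\bS=\bS^\zeta$, formula \eqref{eq:f} reads
\begin{equation}\label{eq:fz}
f_j(\x)=\zeta_j+\sum_iA^\zeta_{ji}h(x_i),\qquad A^\zeta_{ji}=A_{ji}\big(1+O(r/\omega)\big).
\end{equation}
We call the corresponding law $p^\zeta$. In case (a) we always take $\zeta=0$, that is, $\tilde\bS=\bS$.

\subsection{What Flow Matching Learns}

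The next two lemmas hold in both cases once $\omega$ is large enough in terms of $D$ and $\eta$. We fix such an $\omega$. The first lemma is the central step. It holds for every seed, so no assumption is needed on where the sampler travels.

\begin{lemma}[Freezing of the checks]\label{lem:freeze}
Let $w$ be flow-matched to $p^\zeta$. In case (a), assume also that $|R_j|\le c_0K$ for all $j\in\J$. Then $|\Phi^w(\x)_j-x_j|\le\tau$ for every seed $\x$ and every check $j$.
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:freeze}.

A signal $\x$ has variable bits and check bits
\[
v_i(\x)=\lfloor\omega x_i\rfloor\bmod2,\qquad b_j(\x,\zeta)=1\{x_j<0\}+1\{\zeta_j>\tfrac12\}\bmod2 .
\]
It \emph{violates} check $j$ if $[\bA\bv(\x)]_j\ne b_j(\x,\zeta)$. Given $\delta>0$, we call $\x$ \emph{clean} if it violates at most $10^{-3}m$ checks, and at most $n/(2k)$ of its variable entries lie within $\delta$ of $\omega^{-1}\mathbb Z$. If $\x$ is clean, then
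\begin{equation}\label{eq:sep}
|\bv(\x)+\bv(\x')|>n/k\quad\Longrightarrow\quad\|\x-\x'\|\ge\delta\sqrt{n/(2k)} .
\end{equation}

\begin{lemma}[Accurate samples are clean]\label{lem:clean}
There are $\delta,c_1>0$, depending only on $D,\eta,\omega$, with the following property. Let $\zeta$ be zero, or uniform on $[0,1]^{\J}$. If $\err(q^\zeta,p^\zeta)\le c_1$ for each value of $\zeta$, then a sample from $q^\zeta$ is clean with probability at least $0.99$, taken over $\zeta$ and the sample.
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:clean}.

Together, the lemmas show that an accurate flow-matched model nearly solves $\bA\bv=\bb$ for a uniformly random $\bb$. In case (a), such a solution typically does not exist. In case (b) it exists, but cannot depend stably on $\bb$.

\section{Implications for Training}\label{sec:train}

The data \eqref{eq:p} can be learned from small neighborhoods by a stable model if the objective is changed. Call an $(r,B)$-local field \emph{smooth} if it is continuously differentiable in $\x$ and each $\partial_iw_{t,i}$ is $B$-Lipschitz in the maximum norm. Single-filter GNNs are smooth.

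Given a signal $\z$, a node $i$ and a radius $\varrho\ge r$, integrate the flow backward from $\z$ on the nodes within $\varrho$ hops of $i$, holding all other entries at zero. Call the resulting trajectory $\x^i_t$, and define
\begin{equation}\label{eq:nll}
\mathcal N_\varrho(w)=\frac1N\sum_{i=1}^N\E_{\z\sim p}\Big[\tfrac12(x^i_{0,i})^2+\int_0^1\partial_iw_{t,i}(\x^i_t)\,dt\Big].
\end{equation}
This is a localized form of the negative log-likelihood used in \cite{node}. Its $i$th term sees the data only within $\varrho$ hops of $i$.

\begin{theorem}[Likelihood training transfers on all graphs]\label{thm:mle}
For all $D,r,B$ there is a constant $C$ such that the following holds on every graph. If $w$ and $w^\star$ are smooth $(r,B)$-local fields and $p=q_{w^\star}$, then
\[
\err(q_w,p)^2\le2e^{2M_0}\big(\mathcal N_\varrho(w)-\mathcal N_\varrho(w^\star)+Ce^{-\varrho}\big).
\]
\end{theorem}
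\noindent\textit{Proof.} See Appendix \ref{app:mle}.

Consider any class of smooth $(r,B)$-local networks that contains $w^\star$. A minimizer of \eqref{eq:nll} over this class has error at most $\varepsilon$ for a radius $\varrho=O(\log(1/\varepsilon))$, whatever the size and topology of the graph. Its Lipschitz constant is at most $M_0$. On the expander data of Theorems \ref{thm:neg} and \ref{thm:chaos}, by contrast, flow matching needs receptive fields of $\Omega(N)$ nodes and a Lipschitz constant of $\Omega(\log N)$, respectively.

\section{Conclusion}\label{sec:concl}

Flow matching can learn every local flow by a local, stable flow exactly on hyperfinite graph families. On expanders it can turn data from a stable generator into a sampler that is highly sensitive to the graph, and a size-independent Lipschitz budget then causes an error that does not vanish. Likelihood training has neither limitation.

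These are worst-case results. The hard data use node attributes and custom nodewise maps, and the constants $c$ are very small, so there is no conflict with the experiments in \cite{sm}. The lower bounds cover flow-matched fields and the approximate minimizers of Proposition \ref{prop:approx}. They do not cover every network that an optimizer might return. Two questions remain open. Theorem \ref{thm:pos} uses blocks, and we do not know whether $r$-hop receptive fields also suffice on hyperfinite families. We also do not know exactly which families admit a bounded Lipschitz budget when receptive fields are unrestricted. They include the hyperfinite families and exclude expanders.

\appendices

\section{Flow Matching on Hyperfinite Graphs}\label{app:pos}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $v$ be an $(r,B)$-local field that generates $p$, with trajectory $\x_t$. Its $i$th output is at most $B+B\sum_l|x_{t,l}|$ in absolute value, where the sum runs over at most $D^{r+1}$ nodes. Gr\"onwall's inequality, applied to $\max_i\|x_{t,i}\|_{L^a}$, gives
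\begin{equation}\label{eq:mom}
\max_{i,t}\|x_{t,i}\|_{L^a}\le C\sqrt a\qquad(a\ge2).
\end{equation}

\emph{Step 1: independent blocks.} Define $\tilde v$ by setting $v_{t,i}$ to zero whenever the $r$-hop neighborhood of $i$ leaves the block of $i$. This changes at most $2D^{r+1}\eta N$ outputs. The field $\tilde v$ is $M_0$-Lipschitz, and its law $\tilde p$ is a product over the blocks. By Gr\"onwall's inequality and \eqref{eq:mom},
\[
W_2(p,\tilde p)\le e^{M_0}\int_0^1\|v_t(\x_t)-\tilde v_t(\x_t)\|_{L^2}\,dt\le C\sqrt{\eta N}.
\]
The marginals on the blocks $U$ satisfy $\sum_UW_2^2(p_U,\tilde p_U)\le W_2^2(p,\tilde p)$. Hence $\err(p,\bigotimes_Up_U)\le2C\sqrt\eta$.

The loss and the constraints both separate over blocks and over time intervals. It therefore suffices to find a budget for which RFM learns each $p_U$ within $W_2$ distance $\varepsilon$. From now on, constants may depend on $K$.

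\emph{Step 2: one block.} Let $\z\sim p_U$, and set $M_t=0$ for $t>t_1$. At those times the RFM field is the constant vector $\E\dot\y_t$. It moves points by at most $C(1-t_1)$, and also $\|\y_{t_1}-\z\|_{L^2}\le C(1-t_1)$. Fix $t_1<1$ so that these two terms sum to at most $\varepsilon/2$. Constants may now depend on $t_1$ as well.

For $t\le t_1$, the posterior of $\z$ given $\y_t=\y$ is proportional to $\exp(-\|\y-\alpha_t\z\|^2/2\beta_t^2)\,p_U(d\z)$. By Jensen's inequality its normalizing constant is at least $e^{-C(1+\|\y\|^2)}$. By \eqref{eq:mom}, $\E e^{c\|\z\|^2}\le C$ for some $c>0$. A second use of Jensen's inequality gives
\[
\E[\|\z\|^2\mid\y_t=\y]\le C(1+\|\y\|^2).
\]
The Jacobian of the posterior mean is $\alpha_t\beta_t^{-2}$ times the posterior covariance. So $\bar w_t(\y)=\E[\dot\y_t\mid\y_t=\y]$ has linear growth, and its Jacobian has norm at most $C(1+\|\y\|^2)$. Its flow is therefore well defined, and it carries $\gamma$ to the law of $\y_t$ \cite{lipman}.

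For large $M$, compose $\bar w_t$ with the projection onto a ball whose radius is a small multiple of $\sqrt M$. The result is $M$-Lipschitz. Since $\y_t$ is sub-Gaussian, it differs from $\bar w_t$ at $\y_t$ by at most $Ce^{-2c'M}$ in $L^2$, for some $c'>0$.

Split $[0,t_1]$ into intervals $I_1,\dots,I_L$ of length at most $c'$, and use a large constant budget $M^{(l)}$ on $I_l$. The RFM field $w$ does at least as well as the field just constructed, so
\[
\int_{I_l}\|w_t(\y_t)-\bar w_t(\y_t)\|_{L^2}\,dt\le Ce^{-2c'M^{(l)}} .
\]
Let $d_l$ be the $L^2$ distance at the end of $I_l$ between the trajectories of $w$ and $\bar w$ from the same seed. Then $d_0=0$ and $d_l\le e^{c'M^{(l)}}d_{l-1}+Ce^{-c'M^{(l)}}$. Choosing $M^{(L)},M^{(L-1)},\dots,M^{(1)}$ large, in this order, gives $d_L\le\varepsilon/2$. All choices depend only on $D,r,B,K,\varepsilon$.
\end{proof}

\section{Existence of Parity Systems}\label{app:sys}

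We use two forms of Cheeger's inequality \cite{dodziuk,hlw} for a multigraph with Laplacian $\mathbf L$ and degrees at most $d$. If every subset $U$ of a vertex set $X$ has at least $\eta'|U|$ outgoing edges, then $\mathbf f^\top\mathbf L\mathbf f\ge\eta'^2\|\mathbf f\|^2/(2d)$ for all $\mathbf f$ supported on $X$. If the same expansion holds for all sets of at most half the vertices, then the second smallest eigenvalue of $\mathbf L$ is at least $\eta'^2/(2d)$. We write $\mathrm H$ for the binary entropy in nats. For $a\le1/2$, at most $e^{n\mathrm H(a)}$ vectors in $\mathbb F_2^n$ have weight at most $an$.

\begin{proof}[Proof of Lemma \ref{lem:sys}]
\emph{Step 1: an expanding subgraph.} In case (b) let $\G'=\G$. In case (a), repeatedly delete a set $U$ of at most $K$ nodes that has fewer than $\eta|U|/2$ edges to the other remaining nodes. Let $\G'$ be the induced subgraph that is left, with $N'$ nodes. The deleted sets and the single nodes of $\G'$ form a partition that cuts at most $\eta N/2+DN'/2$ edges. Hence $N'>\eta N/D$. In $\G'$, every set $U$ of at most $K$ nodes has at least $\eta|U|/2$ outgoing edges. In particular, its components have more than $K\ge6$ nodes.

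\emph{Step 2: cells.} Take a maximal set of \emph{centers} at mutual distance at least $11$ in $\G'$, and assign each node to a nearest center. This gives $n_0$ \emph{cells}, each with between $6$ and $D^{11}$ nodes. Let $\mathbf L$ be the Laplacian of the multigraph obtained by contracting the cells. The matrix $\mathbf P=\mathbf I-\mathbf L/(2D^{12})$ is symmetric, stochastic and positive semidefinite. Cheeger's inequality gives a $\lambda<1$, depending only on $D$ and $\eta$, with the following property. In case (a), every principal submatrix of $\mathbf P$ on at most $K/D^{11}$ cells has norm at most $\lambda$. In case (b), the second largest eigenvalue of $\mathbf P$ is at most $\lambda$.

Put $\theta=10^{-5}k^{-4}$. Choose $\ell$ with $\lambda^\ell\le\theta/2$, and let $\mathbf Q=\mathbf P^\ell$. For sets of cells $X$ and $Y$,
\begin{equation}\label{eq:mix}
\mathbf 1_X^\top\mathbf Q\mathbf 1_Y\le\theta u\qquad\text{whenever }|X|,|Y|\le u\le u_0 .
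\end{equation}
In case (a) this holds with $u_0=KD^{-11}(D^{12}+1)^{-\ell}$, because walks of length $\ell$ from $X$ stay in a set of at most $K/D^{11}$ cells. In case (b) it holds with $u_0=\theta n_0/2$, because the left side is at most $u^2/n_0+\lambda^\ell u$.

\emph{Step 3: random equations.} In case (a), designate two checks and one variable in each cell. In case (b), let the center of each cell be a check and five other nodes be variables. Each check has $k$ \emph{slots}, and all slots are filled independently. A slot draws a cell from the row of $\mathbf Q$ indexed by the cell of its check, and then a uniform variable in that cell. Let $A_{ji}$ count the slots of $j$ that hold $i$. The range is at most $r=21(\ell+1)$.

\emph{Step 4: small sets.} Call two checks adjacent if they share a variable. Call a connected set $T$ of checks \emph{bad} if $|T|\le u_0/k$ and $\odd(T)<|T|$. We bound the probability that a given check lies in a bad set of size $s$.

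Such a set has a spanning tree rooted at that check, and each tree edge is certified by two slots that hold the same variable. There are at most $4^s$ rooted plane trees, and at most $k^{2s}$ choices of slot indices. Fix these choices. The probability of the required equalities, summed over all assignments of distinct checks to the non-root vertices, is at most $2^s$. To see this, remove leaves one at a time. Since $\mathbf Q$ is doubly stochastic, the probabilities that a slot with a given index holds a given variable sum to at most $2$ over all checks.

Condition on the certifying slots, and reveal the other slots of $T$ one by one. There are at least $(k-2)s$ of them. Call one a \emph{repeat} if it holds a variable that has already appeared. In a bad set fewer than $s$ variables appear exactly once, so at most $(k+1)s/2$ variables appear in total. There are then at least $(k-5)s/2\ge s$ repeats.

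Let $X$ be the set of cells of the checks in $T$, and $Y$ the set of cells eventually drawn by their slots. For every outcome, the conditional probabilities of a repeat sum to at most $2k\,\mathbf 1_X^\top\mathbf Q\mathbf 1_Y\le2k^2\theta s$, by \eqref{eq:mix} with $u=ks$. The Chernoff bound for adapted indicators shows that at least $s$ repeats occur with probability at most $(2ek^2\theta)^s$.

A check thus lies in a bad set with probability at most $\sum_{s\ge1}(16ek^4\theta)^s<10^{-3}$. With probability at least $0.9$, at most $1\%$ of the checks do so. We delete those checks. Since $\odd$ is additive over connected components, the remaining system satisfies $\odd(T)\ge|T|$ whenever $|T|\le u_0/k$. This proves (a).

\emph{Step 5: large sets in case (b).} Consider the system before the deletion, with $n_0$ checks and $n=5n_0$ variables. For $\sigma\in\{\pm1\}^n$, let $\bar\sigma$ be its average, and let $g_j$ be the expected value of $\sigma$ at a slot of check $j$. The vector $(g_j)$ is $\mathbf Q$ applied to the cell averages of $\sigma$. Hence its average is $\bar\sigma$, and
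\begin{equation}\label{eq:var}
\sum_j(g_j-\bar\sigma)^2\le\theta^2n_0 .
\end{equation}
By Fourier inversion on $\mathbb F_2^n$, the probability that $\bA^\top\mathbf 1_T$ equals a given vector is at most $\E_\sigma\prod_{j\in T}|g_j|^k\le\E_\sigma\prod_{j\in T}g_j^2$, where $\sigma$ is uniform. Put $\theta'=\theta/(2k)$, so that $u_0/k=\theta'n_0$. The sum of these probabilities over all $T$ with $|T|\ge\theta'n_0$ is at most
\[
2^{-\theta'n_0}\,\E_\sigma\prod_j(1+2g_j^2)\le2^{-\theta'n_0}e^{2\theta^2n_0}\,\E_\sigma e^{2n\bar\sigma^2/5}\le\sqrt5\,e^{-\theta'n_0/2}.
\]
The last step uses the sub-Gaussian bound $\E e^{an\bar\sigma^2}\le(1-2a)^{-1/2}$. If $c_0$ is small, at most $e^{\theta'n_0/4}$ vectors have weight at most $c_0n_0$. So with probability tending to one as $N\to\infty$, all these sets satisfy $\odd(T)\ge c_0n_0\ge c_0|T|$.

\emph{Step 6: the gap in case (b).} Let $n/k\le|\bv|\le2n/k$ and $\sigma_i=(-1)^{v_i}$. By \eqref{eq:var}, at least $99\%$ of the checks have $0\le g_j\le1-1/k$. For each of them, $[\bA\bv]_j=1$ with probability $(1-g_j^k)/2\ge(1-1/e)/2$. Hence $\E|\bA\bv|\ge0.31n_0$. The rows are independent, so Hoeffding's inequality gives $\Pr[|\bA\bv|\le0.21n_0]\le e^{-0.02n_0}$. There are at most $e^{5n_0\mathrm H(2/k)}\le e^{0.01n_0}$ such vectors $\bv$, so a union bound applies. Deleting $1\%$ of the checks leaves $|\bA\bv|\ge n_0/5\ge m/5$.

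For large $N$, the events of Steps 4--6 occur together with positive probability. The checks are centers, so no edge joins two of them.
\end{proof}

\section{Freezing of the Checks}\label{app:freeze}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
\emph{Step 1: the regression target.} Let $\bar w_{t,i}(\y)=\E[\dot y_{t,i}\mid(\y_t)_{R_i}=\y_{R_i}]$. For fields with receptive fields $R$,
\begin{equation}\label{eq:pyth}
\mathcal L(w)=\text{const}+\sum_i\int_0^1s_t^2\,\E\big(w_{t,i}(\y_t)-\bar w_{t,i}(\y_t)\big)^2dt .
\end{equation}
Fix a node $j$, a time $t<1$ and $\y$. Let $\nu$ be the product Gaussian law whose $l$th factor has mean $\alpha_ty_l$ and variance $\beta_t^2$ for $l\in R_j$, and is standard otherwise. By Bayes' rule and \eqref{eq:p}, the conditional law of $\z$ is proportional to $F\nu$. Gaussian integration by parts gives
\begin{equation}\label{eq:target}
\bar w_{t,j}(\y)=\beta_ts_t^{-2}\,\E_\nu[\partial_jF]/\E_\nu[F].
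\end{equation}

Now let $j$ be a check. Write $\chi_l=\chi(f_l(\z))$, which depends only on the variables of check $l$. Put $\vartheta_l=(1-\tau)\E_\nu\varphi(z_l)$. Since $\varphi$ is odd, $\vartheta_l=0$ for checks outside $\J_0:=\J\cap R_j$. For $\Lambda\subseteq\J_0$ and $l\in\J_0\setminus\Lambda$, define
\[
Z(\Lambda)=\E_\nu\prod_{l'\in\Lambda}(1+\vartheta_{l'}\chi_{l'}),\qquad
\rho_l(\Lambda)=\frac1{Z(\Lambda)}\E_\nu\Big[\chi_l\prod_{l'\in\Lambda}(1+\vartheta_{l'}\chi_{l'})\Big].
\]
All factors are positive, so $|\rho_l(\Lambda)|\le1$. Integrating out the check entries in \eqref{eq:target} gives, with $\rho=\rho_j(\J_0\setminus\{j\})$,
\begin{equation}\label{eq:rho}
|\bar w_{t,j}(\y)|=\frac{\beta_t(1-\tau)|\E_\nu\varphi'(z_j)|}{s_t^2}\cdot\frac{|\rho|}{1+\vartheta_j\rho}\le C_1|\rho|,\qquad C_1:=\frac{2\|\varphi'\|_\infty}\tau .
\end{equation}
Let $\delta_1=\tau/(2C_1)$, which is less than $1/2$. We show that $|\rho|\le\delta_1$ for all $t\le1-\delta_1$ and all $\y$, provided $\omega$ is large.

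\emph{Step 2: products of parities have small means.} For these $t$, all variances under $\nu$ are bounded below by a positive constant. So $\omega z_i\bmod2$ is within $O(1/\omega)$ of uniform in total variation, whatever its mean. Hence $h(z_i)$ takes each of the values $0$ and $1$ with probability $\frac12+O(1/\omega)$.

Let $T\subseteq\J_0$. By Lemma \ref{lem:sys}, at least $c_0|T|$ variables occur an odd number of times in $T$. Greedily select at least $c_0|T|/(k\Delta)$ of them so that no two share a check, and condition on all other variables. Then $\prod_{l\in T}\chi_l$ is a constant of modulus at most one, times a product of independent factors $G_i(h(z_i))$, one for each selected variable $i$. Here $G_i$ collects the checks of $T$ that contain $i$. The sum $\sum_{l\in T}A_{li}$ is odd, so \eqref{eq:fz} and $\chi(x+1)=-\chi(x)$ give $G_i(1)=-G_i(0)+O(1/\omega)$. Each factor therefore has mean $O(1/\omega)$. For large $\omega$ we obtain
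\begin{equation}\label{eq:small}
\Big|\E_\nu\prod_{l\in T}\chi_l\Big|\le\epsilon_\omega^{|T|},\qquad\epsilon_\omega:=(C/\omega)^{c_0/(k\Delta)},
\end{equation}
where $C$ depends only on $D$ and $\eta$.

\emph{Step 3: induction.} We prove that $|\rho_l(\Lambda)|\le\delta_1$ for all $l$ and $\Lambda$, by induction on $|\Lambda|$. For a set $T$ of checks, let $T^+$ be the set of checks that share a variable with a member of $T$. Then $T\subseteq T^+$ and $|T^+|\le k\Delta|T|$.

Expand the product in $\rho_l(\Lambda)$ as a sum over subsets $U\subseteq\Lambda$, and group the terms by the connected component $T$ of $l$ in $U\cup\{l\}$. The rest of $U$ ranges over the subsets of $\Lambda\setminus T^+$, and involves none of the variables of $T$. Therefore
\[
\rho_l(\Lambda)=\sum_T\Big(\prod_{l'\in T\setminus\{l\}}\vartheta_{l'}\Big)\,\E_\nu\Big[\prod_{l'\in T}\chi_{l'}\Big]\,\frac{Z(\Lambda\setminus T^+)}{Z(\Lambda)} .
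\]
For $l'\in\Lambda'\subseteq\Lambda$, the induction hypothesis gives
\[
Z(\Lambda')/Z(\Lambda'\setminus\{l'\})=1+\vartheta_{l'}\rho_{l'}(\Lambda'\setminus\{l'\})\ge1/2 .
\]
So $Z(\Lambda\setminus T^+)/Z(\Lambda)\le2^{k\Delta|T|}$, which also holds when $\Lambda$ is empty. At most $(ek\Delta)^s$ connected sets of size $s$ contain $l$. By \eqref{eq:small},
\[
|\rho_l(\Lambda)|\le\sum_{s\ge1}\big(ek\Delta\,2^{k\Delta}\epsilon_\omega\big)^s\le\delta_1
\]
once $\omega$ is large in terms of $D$ and $\eta$.

\emph{Step 4: clipping.} Let $\kappa_t=C_1\delta_1$ for $t\le1-\delta_1$, and $\kappa_t=C_1$ afterwards. By \eqref{eq:rho}, $|\bar w_{t,j}|\le\kappa_t$ everywhere, for every check $j$. Clipping $w_{t,j}$ at this level strictly decreases the squared error in \eqref{eq:pyth} wherever $|w_{t,j}|>\kappa_t$. Attributes distinguish checks from other nodes, so Definition \ref{def:fit} forces this event to have measure zero. The law of $\y_t$ has a positive density and $w_t$ is continuous. Hence, for almost every $t$, we have $|w_{t,j}|\le\kappa_t$ on all of $\R^N$. Finally, $\int_0^1\kappa_t\,dt\le2C_1\delta_1=\tau$.
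\end{proof}

\section{Accurate Samples Are Clean}\label{app:clean}

\begin{proof}[Proof of Lemma \ref{lem:clean}]
Let $\z\sim p^\zeta$. Its variable entries are standard Gaussian, and each check entry has density at most $2\gamma$. Suppose that $h(z_i)=v_i(\z)$ for all variables of check $j$, and that $|\zeta_j-\frac12|\ge2\tau$. For large $\omega$ this fails with probability at most $5\tau$. When it holds, \eqref{eq:fz} gives
\[
\chi(f_j(\z))=(-1)^{[\bA\bv(\z)]_j+1\{\zeta_j>1/2\}} .
\]
By \eqref{eq:p}, $z_j$ then has the opposite sign with conditional probability at most $2\tau$. So each check is violated with probability at most $7\tau$. By Markov's inequality, $\z$ violates more than $m/2000$ checks with probability at most $0.002$.

Since $m,n\ge c_0N/6$, there is a constant $\iota>0$ with $2\iota N\Delta\le m/2000$ and $2\iota N\le n/(2k)$. Call a variable or check entry of $\z$ \emph{fragile} if it lies within $2\delta$ of a point where its bit changes. This has probability $O(\omega\delta)$. Choose $\delta$ so that more than $\iota N$ entries are fragile with probability at most $0.002$.

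For each $\zeta$, couple $\x\sim q^\zeta$ optimally with $\z$. More than $\iota N$ entries differ by at least $\delta$ with probability at most $c_1^2/(\iota\delta^2)$. This is at most $0.002$ for small $c_1$.

Outside these three events, all but $2\iota N$ of the variable and check entries of $\x$ have the same bit as in $\z$, and lie farther than $\delta$ from any point where that bit changes. Each exceptional entry affects at most $\Delta$ checks. So $\x$ is clean.
\end{proof}

\section{Failure on Graphs That Are Not Hyperfinite}\label{app:neg}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Use the system of Lemma \ref{lem:sys}(a), and take $c\le\min\{c_0,c_1\}$. For a seed $\x\sim\gamma$, the vector $\bb(\x,0)$ is uniform on $\mathbb F_2^m$. By Hoeffding's inequality and a union bound,
\[
\Pr\big[\exists\bv:\ |\bA\bv+\bb(\x,0)|\le m/20\big]\le2^ne^{-0.405m}\le e^{-0.07n}.
\]
This is at most $0.01$ when $c$ is small, since $n\ge c_0N$ and $N>K\ge1/c$. With probability at least $0.99$, at most $m/100$ checks have $|x_j|\le\tau$. By Lemma \ref{lem:freeze}, all other checks have the same bit in $\Phi^w(\x)$ as in $\x$. So with probability at least $0.98$, the sample $\Phi^w(\x)$ violates at least $4\%$ of the checks, whatever its variable bits. Such a sample is not clean, and Lemma \ref{lem:clean} gives $\err(q_w,p)>c_1$.
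\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $w^\circ$ be the RFM model and $d=w-w^\circ$. By convexity, $\int_0^1\E\|d_t(\y_t)\|^2dt\le2\varepsilon_1N$. For every node $i$, formula \eqref{eq:target} gives $|\bar w_{t,i}|\le2\|\partial_i\log F\|_\infty\le C$. The clipping argument of Appendix \ref{app:freeze} then gives $|w^\circ_{t,i}|\le C$ for almost every $t$. So each entry of the trajectory $\x^\circ_t$ of $w^\circ$ stays within $C$ of the seed.

Each $d_{t,i}$ is a $2\bar M$-Lipschitz function of at most $K'$ entries. On these entries, the density of $\y_t$ relative to $\gamma$ is $\E_\nu F\ge\tau^{K'}$. Hence for every $\epsilon>0$ there is a $C_\epsilon$, depending also on $K'$ and $\bar M$, such that
\[
d_{t,i}(\x)^2\le\big(\epsilon+C_\epsilon\,\E d_{t,i}(\y_t)^2\big)\big(1+\|\x_{R_i}\|^4\big)\qquad\text{for all }\x .
\]
Indeed, on a large ball we compare $d_{t,i}(\x)$ with its average over a small ball around $\x_{R_i}$. Outside the large ball we use $|d_{t,i}(\x)|\le|d_{t,i}(\mathbf 0)|+2\bar M\|\x_{R_i}\|$. Gr\"onwall's inequality now gives
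\[
W_2^2(q_w,q_{w^\circ})\le e^{2\bar M}\int_0^1\E\|d_t(\x^\circ_t)\|^2dt\le C'(\epsilon+C_\epsilon\varepsilon_1)N,
\]
with $C'$ independent of $\epsilon$ and $N$. Choose $\epsilon$ and then $\varepsilon_1$ so that this is at most $c^2N/4$, and apply Theorem \ref{thm:neg} to $w^\circ$.
\end{proof}

\section{Instability on Expanders}\label{app:chaos}

We use the system of Lemma \ref{lem:sys}(b), with $N$ large and $\omega\ge2/\varepsilon_0$. Let $L=2\lfloor m/2000\rfloor$. Let $\g,\g'\in\R^m$ consist of independent pairs $(g_j,g'_j)$ of jointly Gaussian standard variables with correlation $\cos(\pi/10)^{1/L}$. Each difference $g_j-g'_j$ has variance $O(1/N)$. So with probability at least $0.99$,
\begin{equation}\label{eq:close}
\|\g-\g'\|\le C,\qquad\|\g-\g'\|_\infty\le C\sqrt{\log N/N}.
\end{equation}

\begin{lemma}[Every solver is noise sensitive]\label{lem:sens}
Let $\hat\bb(\g)$ be the vector of sign bits of $\g$ plus a fixed binary vector, and let $\hat\bv:\R^m\to\mathbb F_2^n$ be measurable. Call $\g$ \emph{solved} if $|\bA\hat\bv(\g)+\hat\bb(\g)|\le0.002m$. Then
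\[
\Pr\big[\g\text{ and }\g'\text{ are solved, and }|\hat\bv(\g)+\hat\bv(\g')|\le n/k\big]\le e^{-10}.
\]
\end{lemma}

\begin{proof}
Call this probability $P$. Let $\g_0,\dots,\g_L$ be the stationary Markov chain whose consecutive pairs have the law of $(\g,\g')$. Multiply its transition kernel by the indicator of the event in the statement. This gives a bounded self-adjoint operator $\mathcal K$ on $L^2(\gamma)$ with $\langle1,\mathcal K1\rangle=P$. Since $L$ is even, Jensen's inequality for the spectral measure gives $\langle1,\mathcal K^L1\rangle\ge P^L$. The left side is the probability that the event holds at all $L$ steps.

The entries of $\hat\bb(\g_l)+\hat\bb(\g_0)$ are independent. Each equals $1$ with probability $\pi^{-1}\arccos(\cos(\pi/10)^{l/L})$. This is at most $1/10$, with equality for $l=L$. By Hoeffding's inequality, all these vectors have weight at most $0.19m$, except with probability $Le^{-0.016m}$.

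Suppose that they do, and that the event holds at all steps. Put $\mathbf d_l=\hat\bv(\g_l)+\hat\bv(\g_0)$. Then $|\bA\mathbf d_l|\le0.194m$, so by \eqref{eq:gap} the weight $|\mathbf d_l|$ never lies in $[n/k,2n/k]$. It starts at zero and changes by at most $n/k$ at each step. Hence $|\mathbf d_L|<n/k$.

It follows that $\hat\bb(\g_L)+\hat\bb(\g_0)$ is within distance $0.004m$ of $\bA\mathbf d$ for some $\mathbf d$ with $|\mathbf d|<n/k$. At most $e^{n\mathrm H(1/k)+m\mathrm H(0.004)}\le e^{0.04m}$ vectors have this property, and each occurs with probability at most $0.9^m\le e^{-0.1m}$. Thus
\[
P^L\le Le^{-0.016m}+e^{-0.06m}\le e^{-0.01m}
\]
for large $N$. The claim follows from $L\le m/1000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Take $c\le\min\{c_1,\delta\sqrt{c_0/(2k)}\}$. Let $\zeta=0$ in part (i), and let $\zeta$ be uniform in part (ii). Let $\x\sim\gamma$ be independent of $\zeta$. Call $(\x,\zeta)$ \emph{good} if $\Phi^w(\x;\bS^\zeta)$ is clean and at most $10^{-3}m$ checks have $|x_j|\le\tau$. By Lemma \ref{lem:clean} and Markov's inequality, this has probability at least $0.98$. By Lemma \ref{lem:freeze}, a good pair satisfies
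\begin{equation}\label{eq:solved}
\big|\bA\,\bv\big(\Phi^w(\x;\bS^\zeta)\big)+\bb(\x,\zeta)\big|\le0.002m .
\end{equation}

(i) Let $\x$ and $\x'$ equal $\g$ and $\g'$ on the checks, and let them share independent standard Gaussian entries elsewhere. Condition on the shared entries, and apply Lemma \ref{lem:sens} with $\hat\bb(\g)=\bb(\x,0)$ and $\hat\bv(\g)=\bv(\Phi^w(\x))$. By \eqref{eq:solved}, with probability at least $0.9$ both seeds are good, \eqref{eq:close} holds, and the variable bits of the two samples differ in more than $n/k$ places. Then \eqref{eq:sep} gives $\|\Phi^w(\x)-\Phi^w(\x')\|\ge c\sqrt N$.

(ii) Obtain $\zeta$ and $\zeta'$ by applying the standard Gaussian distribution function to the entries of $\g$ and $\g'$. Both are uniform, and $\zeta_j>\frac12$ exactly when $g_j>0$. Condition on an independent seed $\x$, and apply Lemma \ref{lem:sens} with $\hat\bb(\g)=\bb(\x,\zeta)$ and $\hat\bv(\g)=\bv(\Phi^w(\x;\bS^\zeta))$. As in (i), with probability at least $0.9$ we have both \eqref{eq:close} and
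\[
\|\Phi^w(\x;\bS^\zeta)-\Phi^w(\x;\bS^{\zeta'})\|\ge c\sqrt N .
\]
By Fubini's theorem, some pair with $\|\zeta-\zeta'\|_\infty\le C\sqrt{\log N/N}$ satisfies this inequality with probability at least $0.9$ over $\x$. Finally, $\bS^{\zeta'}$ is the relative perturbation of $\bS^\zeta$ with diagonal entries $E_{jj}=2(\zeta'_j-\zeta_j)/(\omega+\zeta_j)$ at the checks, and zeros elsewhere.
\end{proof}

\section{Likelihood Training}\label{app:mle}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Let $\x_t$ be the backward trajectory of $w$ from $\z$ on the whole graph. Define $\mathcal N_\infty$ by using $\x_t$ in place of $\x^i_t$ in \eqref{eq:nll}. The change of variables formula \cite{node} states that $\log q_w(\z)=\log\gamma(\x_0)-\int_0^1\operatorname{div}w_t(\x_t)\,dt$. Hence
\[
\mathrm{KL}(p\|q_w)=N\big(\mathcal N_\infty(w)-\mathcal N_\infty(w^\star)\big).
\]
Talagrand's inequality \cite{talagrand} states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for every law $\mu$. Apply it to the image of $p$ under $(\Phi^w)^{-1}$. Since $\Phi^w$ is an $e^{M_0}$-Lipschitz bijection, we get $W_2^2(p,q_w)\le2e^{2M_0}\,\mathrm{KL}(p\|q_w)$.

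It remains to show that $|\mathcal N_\varrho-\mathcal N_\infty|\le Ce^{-\varrho}$ for every smooth $(r,B)$-local field. By \eqref{eq:mom} and the same argument backward in time, all entries of $\x_t$ and $\x^i_t$ have $L^2$ norm at most $C$. Let $e_d(t)$ be the largest $L^2$ norm of $x_{t,l}-x^i_{t,l}$ over the nodes $l$ within $\varrho-dr$ hops of $i$. Then $e_0(t)\le C$, and locality gives
\[
e_d(t)\le BD^{r+1}\int_t^1e_{d-1}(s)\,ds .
\]
So $e_d(t)\le C(BD^{r+1})^d/d!$. For $d=\lfloor\varrho/r\rfloor-1$ this is at most $C'e^{-\varrho}$, and it controls all nodes within $r$ hops of $i$. The Cauchy--Schwarz inequality and the Lipschitz bound on $\partial_iw_{t,i}$ now show that the $i$th terms of $\mathcal N_\varrho$ and $\mathcal N_\infty$ differ by $O(e^{-\varrho})$.
\end{proof}

\end{document}
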